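# Cross-validation for choosing a spatially varying resolution level in univariate density estimation

Claude

*Autonomous unpublished manuscript*

We show that least-squares cross-validation can select an entire bandwidth function for a kernel density estimator. The criterion is minimized over all functions with Lipschitz constant $\epsilon$ and values between $n^{-1}(\log n)^2$ and $(\log n)^{-2}$. We assume that the density is bounded away from zero and infinity on a compact interval of interest, and that the kernel is smooth, symmetric and compactly supported, with a Fourier transform that equals 1 only at the origin. This covers translation-averaged linear estimators based on sufficiently smooth wavelets. No smoothness of the density is assumed. For small $\epsilon$, integrated squared error is within a factor $1+O\{(\epsilon+1/\log n)^{1/2}\}$ of its minimum over the whole class. The method is therefore asymptotically optimal whenever $\epsilon\to0$, however slowly. For small fixed $\epsilon$, no selection rule minimizes mean integrated squared error to first order uniformly in the density. If the Fourier transform crosses 1 away from the origin, cross-validation can fail by a power of $n$. Without thresholding, the estimator attains the ideal local-bandwidth constant for piecewise smooth densities when $\epsilon\to0$ slowly. For small fixed $\epsilon$ it attains the minimax rate, with no logarithmic factor, over Besov balls that embed compactly in $L^2$ and have smoothness below the kernel order.

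*Keywords:* asymptotic optimality; bandwidth function; kernel estimator; least-squares cross-validation; linear wavelet estimator; resolution level; spatial adaptation; zero-bias bandwidth

## 1. Introduction

### 1.1. One resolution level or many

The resolution level of a linear wavelet estimator, like the reciprocal of a bandwidth, ought to be high where the target is rough and low where it is smooth. Hall and Penev (2001) pointed out that when a single level is chosen by cross-validation, one jump or kink can dictate the choice and leave the rest of the curve badly under-smoothed. Their remedy was to cut the region into subregions by eye, cross-validate on each, keep the smallest level, and leave the rough parts to thresholding. They decided against retaining the separate levels, as Tribouley (1995) had done, because the pieces of the estimate then fail to join. They also argued that the level should range over a continuum.

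These compromises raise a basic question. Can cross-validation choose the level as a continuous function of position, with no subregions, no splicing and no thresholds? For a single bandwidth, Stone (1984) proved that the criterion of Rudemo (1982) and Bowman (1984) is asymptotically optimal for every bounded density, extending work of Hall (1983). Our aim is a theorem of the same kind for bandwidth functions.

### 1.2. Cross-validating a bandwidth function

We minimize the ordinary leave-one-out criterion over the bandwidth functions $h$ that satisfy $|h(x)-h(y)|\le\epsilon|x-y|$ and lie in a very wide range. The constraint is scale-free. It says that $h$ changes by a fraction of at most $\epsilon$ over a distance of one bandwidth, so it lets $h$ fall by a power of $n$ on approaching a singularity.

Our main result, Theorem 4.1, states that this procedure is asymptotically optimal whenever $\epsilon\to0$. It holds uniformly over densities bounded away from zero and infinity on the region of interest, for smooth kernels whose Fourier transform equals 1 only at the origin. The benchmark is the best function in the class for the sample actually observed.

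The size of the class is one obstacle. A more serious one is the existence of zero-bias bandwidths (Sain and Scott 2002). If bias changes sign sharply along a curve $t=h(x)$, then tiny perturbations of $h$ can make the bias function imitate the noise, and cross-validation rewards such imitation. Theorem 4.2 shows that, under our condition on the kernel, slowly varying bandwidths cannot exploit this cancellation. Theorem 4.6 shows that without the condition the danger is real.

### 1.3. Earlier work on local smoothing

Local cross-validation was introduced by Hall and Schucany (1989) and Mielniczuk *et al.* (1989). Closest to our method is that of Fan *et al.* (1996), who cross-validated a bandwidth function interpolated between knots. The theory for these methods, and for local plug-in rules (Hall 1993), concerns smooth targets.

Oracle inequalities with leading constant tending to 1 are known for polynomially many projection estimators (Celisse 2014). They are also known for finite families of kernels, with a remainder that grows with the size of the family (Lerasle *et al.* 2016). In the opposite direction, Devroye and Lugosi (2000) showed that unrestricted variable-kernel estimators cannot be tuned, in an $L^1$ sense.

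Spatial adaptation in terms of rates is achieved by thresholding (Donoho *et al.* 1996), by block thresholding (Hall *et al.* 1998), and by Lepski's method (Lepski *et al.* 1997; Goldenshluger and Lepski 2014; Lepski 2015; Duval and Schmisser 2024). Those guarantees carry constant or logarithmic factors. We know of no earlier result giving constant 1 over an infinite-dimensional class of bandwidth functions without smoothness assumptions on the target.

The method is summarized in Section 2 and detailed in Section 3. Results are stated in Section 4 and proved in Section 5. The treatment is univariate and purely theoretical, and it does not cover wavelet estimators that have not been averaged over translations.

## 2. Summary of methodology

The procedure has three steps.

1. Take a small number $\epsilon$, for example $1/\log\log n$.
2. Minimize the leave-one-out criterion over bandwidth functions with Lipschitz constant at most $\epsilon$.
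3. At each point $x$, use the linear estimator with the selected bandwidth $\hat h(x)$, that is, with resolution level $1/\hat h(x)$.

The resulting estimate is continuous. Each term of the criterion involves $h$ at only one point, so on a lattice step 2 is a shortest-path problem.

Three properties explain why the method works.

(A) A function in the class is constant to within a factor of 4 on the intervals of a dyadic partition, each about $1/\epsilon$ bandwidths long. There are at most $4^N$ dyadic partitions into $N$ intervals, whereas the estimator has about $N/\epsilon$ degrees of freedom.

(B) Within one interval, integration by parts bounds the error of the criterion by an average of errors for constant bandwidths. The bound does not depend on which function $h$ is used.

(C) The integrated squared bias at $h$ controls the bias at all comparable or smaller bandwidths, whatever the density.

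## 3. Details of methodology

Let $X_1,\dots,X_n$ be independent with density $f$, and let the region of interest be $\mathscr R=[0,1]$. Fix $0<a<1<A$, and let $\mathscr F$ be the set of densities on the line that satisfy $a\le f\le A$ on $\mathscr R$. Integrals over $x$ and norms $\|\cdot\|$ refer to $\mathscr R$ and $L^2(\mathscr R)$ unless otherwise indicated.

Assume that $K$ is even, twice continuously differentiable and supported in $[-1,1]$, and that
$$
\int K=1,\qquad \int u^jK(u)\,du=0\quad(1\le j<r),\qquad \kappa=\frac1{r!}\int u^rK(u)\,du\ne0 .
$$
We refer to this as condition (C$_1$). Put $V=\int K^2$ and $\check K(\tau)=\int K(u)\cos(\tau u)\,du$. Condition (C$_2$) is that
$$
\check K(\tau)\neq1\quad\text{for all }\tau\ne0 .
$$

Every non-negative kernel satisfies (C$_2$). For the wavelet case, let $\phi$ be a compactly supported orthonormal scaling function with a square-integrable derivative. Averaging the generalized kernel $\sum_k\phi(x+k)\phi(y+k)$ over translations, as in Coifman and Donoho (1995), gives the autocorrelation of $\phi$. After rescaling, this satisfies (C$_1$). Its Fourier transform is $\prod_{j\ge1}|m_0(2^{-j}\tau)|^2$, where $m_0$ is the filter. Since $1-|m_0|^2$ is a non-negative trigonometric polynomial with isolated zeros, (C$_2$) holds too.

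We treat the ends of $\mathscr R$ by reflection (Schuster 1985). For $0<t\le1$ and $x,y\in\mathscr R$ put
$$
K_t(x,y)=\frac1t\Big\{K\Big(\frac{x-y}t\Big)+K\Big(\frac{x+y}t\Big)+K\Big(\frac{2-x-y}t\Big)\Big\},
$$
and put $K_t(x,y)=0$ if $y\notin\mathscr R$. Define $\hat f(x|t)=n^{-1}\sum_jK_t(x,X_j)$, and let $\hat f_{-j}$ be the same estimator computed from the $n-1$ observations other than $X_j$.

Let $h_-=n^{-1}(\log n)^2$ and $h_+=(\log n)^{-2}$. Write $\mathscr H(\epsilon)$ for the set of all functions $h:\mathscr R\to[h_-,h_+]$ with Lipschitz constant at most $\epsilon$. Define
$$
\begin{aligned}
\mathrm{CV}(h)&=\int\hat f\{x|h(x)\}^2dx-\frac2n\sum_{j:\,X_j\in\mathscr R}\hat f_{-j}\{X_j|h(X_j)\},\\
\mathrm{ISE}(h)&=\int[\hat f\{x|h(x)\}-f(x)]^2dx .
\end{aligned}
$$
The set $\mathscr H(\epsilon)$ is compact in the uniform norm and CV is continuous on it. Let $\hat h$ be a measurable minimizer.

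For non-random $h$ put $M(h)=\mathrm E\{\mathrm{ISE}(h)\}$. For random $h$, $M(h)$ means this functional evaluated at $h$. The quantity $D(h)=\int h^{-1}$ plays the role of degrees of freedom.

Bias is denoted by $b(x,t)=\int K_t(x,y)f(y)\,dy-f(x)$, and $b_h(x)=b\{x,h(x)\}$. If $f$ is extended from $\mathscr R$ to an even function of period 2, then
$$
b(x,t)=\int K(u)f(x-tu)\,du-f(x),
$$
and this formula defines $b$ for all $t>0$. We write $\partial$ for the operator $t\,\partial/\partial t$. For an interval $J$, we let $\omega(J)$ be the $L^2(J)$ distance from $f$ to the polynomials of degree less than $r$.

## 4. Theoretical properties

### 4.1. Optimality of cross-validation

Put
$$
\delta=\Big(\epsilon+\frac1{\log n}\Big)^{1/2},\qquad W=\frac2n\sum_{j:\,X_j\in\mathscr R}f(X_j)-\int f^2 .
$$
Note that $W$ does not depend on $h$.

**Theorem 4.1.** *Assume* (C$_1$) *and* (C$_2$). *There exist positive constants $\epsilon_0$, $n_0$ and $C$, depending only on $K$, $a$ and $A$, with the following property. If $n\ge n_0$, $0\le\epsilon\le\epsilon_0$ and $f\in\mathscr F$, then with probability at least $1-n^{-4}$,*
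$$
|\mathrm{ISE}(h)-M(h)|+|\mathrm{CV}(h)+W-M(h)|\le C\delta\{M(h)+n^{-1}D(h)\}\tag{4.1}
$$
*for all $h\in\mathscr H(\epsilon)$ simultaneously, and*
$$
\mathrm{ISE}(\hat h)\le(1+C\delta)\inf_{\mathscr H(\epsilon)}\mathrm{ISE},\qquad M(\hat h)\le(1+C\delta)\inf_{\mathscr H(\epsilon)}M.\tag{4.2}
$$
*Moreover, $\mathrm E\{\mathrm{ISE}(\hat h)\}$ and $\mathrm E\{M(\hat h)\}$ are at most $(1+C\delta)\inf_{\mathscr H(\epsilon)}M$. The bound (4.1) does not require the lower bound on $f$.*

By the Borel–Cantelli lemma, if $\epsilon=\epsilon(n)\to0$ then for each $f\in\mathscr F$,
$$
\frac{\mathrm{ISE}(\hat h)}{\inf_{h\in\mathscr H(\epsilon)}\mathrm{ISE}(h)}\to1\quad\text{with probability }1 .
$$
Because (4.1) is uniform, the same conclusions hold for minimization over any subset of $\mathscr H(\epsilon)$, such as a lattice.

If $f$ is bounded but may vanish, one can minimize $\mathrm{CV}+\delta^{1/2}n^{-1}D$ instead. The right-hand side of (4.1) is at most $C\delta^{1/2}(M+\delta^{1/2}n^{-1}D)$. So when $\epsilon\to0$, this minimizer has ISE at most $\{1+o(1)\}\inf(M+\delta^{1/2}n^{-1}D)$ with probability 1.

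### 4.2. Bias under slowly varying bandwidths

The next result is property (C). It is purely analytic.

**Theorem 4.2.** *Assume* (C$_1$) *and* (C$_2$). *There exist $\epsilon_1,C>0$, depending only on $K$, such that for every $f\in L^2(\mathscr R)$ and every positive $h$ on $\mathscr R$ with Lipschitz constant at most $\epsilon_1$,*
$$
\int\sup_{0<t\le4h(x)}\ \max_{k=0,1,2}|\partial^kb(x,t)|^2\,dx\le C\int b\{x,h(x)\}^2dx .\tag{4.3}
$$

No such inequality holds pointwise, since $b(x,t)$ may vanish at isolated values of $t$. In the terminology of approximation theory, (4.3) is a strong converse inequality (Ditzian and Ivanov 1993). Here it is uniform over bandwidth functions. Our proof gives no explicit value for $\epsilon_1$.

### 4.3. Spatial adaptation without thresholding

We first consider the piecewise smooth densities studied by Hall and Penev (2001).

**Theorem 4.3.** *Assume* (C$_1$) *and* (C$_2$). *Let $f\in\mathscr F$, and suppose $\mathscr R$ is a finite union of intervals on the interior of each of which $f$ has $r$ uniformly continuous derivatives. If $\epsilon\to0$ and $\epsilon\ge1/\log n$, then with probability 1,*
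$$
n^{2r/(2r+1)}\,\mathrm{ISE}(\hat h)\to(2r+1)\Big\{|\kappa|\Big(\frac V{2r}\Big)^{r}\Big\}^{2/(2r+1)}\int\big(f^r|f^{(r)}|\big)^{2/(2r+1)} .\tag{4.4}
$$
*The right-hand side is also the limit of $n^{2r/(2r+1)}\inf M(h)$, where the infimum is over all measurable $h:\mathscr R\to[h_-,h_+]$.*

For these densities, then, neither the jumps, nor the Lipschitz constraint, nor ignorance of $f$ costs anything to first order. Optimizing a single resolution level, as in formula (5.2) of Hall and Penev (2001), leads instead to the functional $(\int f)^{2r/(2r+1)}\{\int(f^{(r)})^2\}^{1/(2r+1)}$. By Hölder's inequality, the integral in (4.4) is strictly smaller unless $(f^{(r)})^2$ is proportional to $f$.

Next let $1\le q\le2$, $q^{-1}-\frac12<s<r$ and $B>0$. For a dyadic interval $I$, let $I^*$ be the intersection with $\mathscr R$ of the concentric interval three times as long. Let $\mathscr B$ consist of those $f\in\mathscr F$ for which
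$$
\sum_{|I|=2^{-j}}\omega(I^*)^q\le B\,2^{-j(sq+q/2-1)}\quad\text{for all }j\ge0 .\tag{4.5}
$$
By the characterization of Besov spaces through local oscillations (Triebel 1992, Section 3.5.1), every ball of $B^s_{q,\infty}(\mathscr R)$ satisfies (4.5) for some $B$.

**Theorem 4.4.** *Assume* (C$_1$) *and* (C$_2$). *There is a constant $C$, depending only on $K,a,A,s,q$ and $B$, such that for large $n$ and $1/\log n\le\epsilon\le\epsilon_0$,*
$$
\sup_{f\in\mathscr B}\mathrm E\{\mathrm{ISE}(\hat h)\}\le C\epsilon^{-1}n^{-2s/(2s+1)} .
$$

For fixed $\epsilon$ this is the minimax rate. When $q<2$ and $s>1/q$, linear estimators miss that rate by a power of $n$ (Donoho *et al.* 1996). Thus cross-validation alone supplies the nonlinearity usually obtained from thresholds.

### 4.4. Failure when the conditions are relaxed

The requirement $\epsilon\to0$ is not a defect of cross-validation. Following Hall and Marron (1991), we judge a selector $\tilde h$ by $M(\tilde h)$.

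**Theorem 4.5.** *Assume* (C$_1$) *and* (C$_2$). *There exist $c,\epsilon_2>0$ such that, if $\epsilon\to\epsilon_*\in(0,\epsilon_2]$, then*
$$
\liminf_{n\to\infty}\ \inf_{\tilde h}\ \sup_{f\in\mathscr F}\ \frac{\mathrm E\{M(\tilde h)\}}{\inf_{\mathscr H(\epsilon)}M}\ge1+c\,\epsilon_*^{2/3},
$$
*where $\tilde h$ ranges over all statistics with values in $\mathscr H(\epsilon)$.*

Hence, for $\epsilon\le\min(\epsilon_0,\epsilon_2)$, uniform first-order optimality in this sense is possible if and only if $\epsilon\to0$. Whenever it is possible, cross-validation achieves it. We have not closed the gap between the exponents $\frac12$ and $\frac23$.

Condition (C$_2$) cannot simply be dropped either.

**Theorem 4.6.** *Assume* (C$_1$), *and suppose that $\check K(\tau_0)=1$ and $\check K'(\tau_0)\ne0$ for some $\tau_0>0$. If $1/\log n\le\epsilon\le1/20$, then there are densities $f_n\in\mathscr F$ under which*
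$$
P\Big\{M(\hat h)\ge n^{1/4}\inf_{\mathscr H(\epsilon)}M\Big\}\to1 .
$$

## 5. Proofs

Throughout, $n$ is large, and $C$ and $c$ denote positive constants that do not depend on $n$, $\epsilon$ or $h$. Except in the proof of Theorem 4.3, they do not depend on $f$ either.

### 5.1. Proof of Theorem 4.2

We combine a compactness argument with a Liouville theorem, in the manner of Simon's (1997) proof of the Schauder estimates. Put
$$
\Omega(x)=h(x)^{-1}\,\omega\big([x-10h(x),\,x+10h(x)]\big)^2 .
$$
Neither $b$ nor $\Omega$ changes if a polynomial of degree less than $r$ is subtracted from $f$.

*Step 1: a local inequality.* We claim that there is a $\Lambda\ge2$, depending only on $K$, with the following property. For every locally square-integrable $f$ on the line, every positive $h$ with Lipschitz constant at most $\Lambda^{-2}$, and every $x$,
$$
\Omega(x)\le\int_{|y-x|\le\Lambda h(x)}\Big[\Lambda\,b_h(y)^2+\frac{\Omega(y)}{12\{1+|y-x|/h(x)\}^2}\Big]\frac{dy}{h(x)} .\tag{5.1}
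$$

Suppose not. For each integer $\Lambda\ge2$ take a counterexample $(f_\Lambda,h_\Lambda)$. By translation and scaling we may assume $x=0$ and $h_\Lambda(0)=1$. We may also assume that, in $L^2[-10,10]$, $f_\Lambda$ has norm 1 and is orthogonal to the polynomials of degree less than $r$. Then $\Omega(0)=1$. On $[-\Lambda,\Lambda]$ we have $|h_\Lambda-1|\le1/\Lambda$, and the integral of $b_h^2$ over this interval is at most $1/\Lambda$.

Each interval $[j,j+1]\subset[-\Lambda,\Lambda]$, with $j$ an integer, contains a point where $\Omega\le12(2+|j|)^2$. Hence there is a polynomial $P_j$ of degree less than $r$ within distance $C(1+|j|)$ of $f_\Lambda$ in $L^2[j-4,j+4]$.

It follows that $P_{j+1}-P_j$ has norm at most $C(1+|j|)$ in $L^2[j,j+1]$, and that $P_0$ has norm at most $C$ in $L^2[0,1]$. Moving a unit interval a distance $i$ multiplies the norm of such a polynomial by at most $C(1+i)^{r-1}$. Summing the differences gives
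$$
\|f_\Lambda\|_{L^2[j,j+1]}\le C(1+|j|)^{r+1}\quad\text{for }|j|<\Lambda,
$$
with $C$ independent of $\Lambda$.

A subsequence of the $f_\Lambda$ therefore converges weakly in $L^2$, on every compact set, to a function $f$ that is a tempered distribution. Since $h_\Lambda\to1$ locally uniformly,
$$
\int K(u)f_\Lambda\{x-h_\Lambda(x)u\}\,du\to(K*f)(x)
$$
pointwise and boundedly on compact sets. Also $b_h\to0$ locally in $L^2$. So $f_\Lambda\to K*f$ strongly in $L^2$ on compact sets.

Consequently $f=K*f$, and in $L^2[-10,10]$ the limit $f$ has norm 1 and is orthogonal to the polynomials of degree less than $r$. By (C$_2$), the Fourier transform of $f$ is supported at the origin, so $f$ is a polynomial. If its degree were at least $r$, then $K*f-f$ would have the same leading term as $\kappa f^{(r)}$ and would not vanish. So its degree is less than $r$, which is a contradiction. This proves (5.1).

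*Step 2: integration.* Put $\epsilon_1=\Lambda^{-2}$, and extend the given $f$ and $h$ to even functions of period 2. When $|y-x|\le\Lambda h(x)$ we have $\frac12\le h(y)/h(x)\le\frac32$. Hence, for fixed $y$, the integrals over such $x$ of
$$
h(x)^{-1}\quad\text{and}\quad h(x)^{-1}\{1+|y-x|/h(x)\}^{-2}
$$
are at most $6\Lambda$ and $6$, respectively. Integrating (5.1) over a period gives $\int\Omega\le6\Lambda^2\int b_h^2+\frac12\int\Omega$. Since $\int\Omega$ is finite,
$$
\int\Omega\le12\Lambda^2\int b_h^2 .\tag{5.2}
$$

Let $b^*(y)^2$ denote the integrand on the left of (4.3). Fix $x$. Let $g$ equal $f$ minus its best polynomial approximation on $[x-10h(x),x+10h(x)]$, and let $g=0$ outside that interval. If $|y-x|\le h(x)$, then $b^*(y)$ is at most $|g(y)|$ plus a constant multiple of the Hardy–Littlewood maximal function of $g$ at $y$. The maximal theorem gives
$$
h(x)^{-1}\int_{|y-x|\le h(x)}b^*(y)^2dy\le C\,\Omega(x).
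$$
Integrating over $x$ gives $\int(b^*)^2\le C\int\Omega$, and (4.3) follows from (5.2). ∎

### 5.2. Proof of Theorem 4.1

Since $\mathscr H(\epsilon)$ increases with $\epsilon$, it suffices to prove (4.1) when $1/\log n\le\epsilon\le\min(\epsilon_1,1/20)$. Until the last step we use only $f\le A$. We shall repeatedly use the bound
$$
|\partial^kK_t(x,y)|\le Ct^{-1}\mathbf 1(|x-y|\le t),\qquad k=0,1,2.\tag{5.3}
$$
Put
$$
v(x,t)=n^{-1}\int K_t(x,y)^2f(y)\,dy,\qquad M_0(h)=\|b_h\|^2+\int v\{x,h(x)\}\,dx .
$$
Then $M=M_0+O(n^{-1})$ uniformly in $h$. Terms of order $n^{-1}$ are negligible in (4.1), because $D(h)\ge(\log n)^2$.

*Step 1: decomposition.* Let $\Pi$ be the counting measure of the sample, and let $\nu=n^{-1}\Pi-f\,dx$. Put $e(x,t)=\int K_t(x,y)\,\nu(dy)$. For intervals $J\subset\mathscr R$ define
$$
\begin{aligned}
G_1(J,t)&=\int_Jb(x,t)\,\nu(dx), & G_2(J,t)&=\int_Jb(x,t)e(x,t)\,dx,\\
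G_3(J,t)&=\int_J\{e(x,t)^2-v(x,t)\}\,dx,\quad & G_4(J,t)&=\iint_{x\in J,\ y\ne x}K_t(x,y)\,\nu(dx)\,\nu(dy).
\end{aligned}
$$
Each $G_i(\cdot,t)$ is a signed measure. Its density with respect to $dx+\Pi$ is twice continuously differentiable in $t$. Let $G_i[h]=\int G_i\{dx,h(x)\}$.

Put $T(h)=n^{-2}\sum_{i\ne j}K_{h(X_i)}(X_i,X_j)$, the sum being over data in $\mathscr R$. Substituting $n^{-1}\Pi=\nu+f\,dx$ gives
$$
T(h)=G_4[h]+G_1[h]+\int f\,d\nu+\int f(x)\hat f\{x|h(x)\}\,dx .
$$
Hence
$$
\begin{aligned}
\mathrm{ISE}(h)&=M_0(h)+2G_2[h]+G_3[h],\\
\mathrm{CV}(h)+W&=\mathrm{ISE}(h)-2G_1[h]-2G_4[h]-2T(h)/(n-1).
\end{aligned}\tag{5.4}
$$

Let $\mathscr E$ be the event that $\Pi(J)\le2An|J|$ for all intervals $J\subset\mathscr R$ with $|J|\ge h_-/8$. On $\mathscr E$ we have $|T(h)|\le C$ for every $h$, by (5.3). It remains to bound the $G_i[h]$.

*Step 2: partitions.* For a dyadic interval $I$ put $t_I=\epsilon|I|$. Let $\mathscr P(h)$ be the partition of $\mathscr R$ into the maximal dyadic intervals that satisfy $t_I\le\inf_Ih$. The interval $\mathscr R$ itself does not qualify, since $\epsilon>h_+$. The parent of any $I\in\mathscr P(h)$ contains a point where $h<2t_I$. Therefore
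$$
t_I\le h\le4t_I\quad\text{on }I.
$$
If $\mathscr P=\mathscr P(h)$ has $N$ members, it follows that
$$
N\ge\log n,\qquad N/\epsilon\le4D(h),\qquad t_I\ge h_-/4 .
$$
The Lipschitz condition also gives
$$
\tfrac18\le t_{I'}/t_I\le8\quad\text{whenever }I,I'\in\mathscr P\text{ are within distance }10t_I.\tag{5.5}
$$

For each partition arising in this way, define
$$
\beta^2=\sum_{I\in\mathscr P}\int_I\ \sup_{t_I\le t\le4t_I}\max_{k\le2}|\partial^kb(x,t)|^2dx,\qquad Q=\beta^2+\frac N{n\epsilon}.
$$
By Theorem 4.2,
$$
Q\le C\{\|b_h\|^2+n^{-1}D(h)\}\quad\text{whenever }\mathscr P(h)=\mathscr P .\tag{5.6}
$$

*Step 3: reduction to constant bandwidths.* Let $I=[x_0,x_1)\in\mathscr P(h)$, let $G$ be one of the $G_i$, and put $\Phi(x,t)=G([x_0,x),t)$. By Fubini's theorem,
$$
\int_IG\{dx,h(x)\}=\Phi\{x_1,h(x_1)\}-\int_I(\partial\Phi)\{x,h(x)\}\frac{h'(x)}{h(x)}\,dx .
$$
Here $|h'/h|\le1/|I|$. Any continuously differentiable $\varphi$ satisfies
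$$
\sup_{[t_I,4t_I]}|\varphi|\le\int_1^4\{|\varphi(ut_I)|+|\partial\varphi(ut_I)|\}\,du .
$$
Apply this to $\Phi(x_1,\cdot)$ and to $\partial\Phi(x,\cdot)$. Writing $I_z=[x_0,x_0+z|I|)$, we obtain
$$
|G_i[h]|\le S_i(\mathscr P):=\int\sum_{I\in\mathscr P}|\partial^kG_i(I_z,ut_I)|\;\mu(dk,dz,du).\tag{5.7}
$$
The measure $\mu$ is the product of counting measure on $\{0,1,2\}$, Lebesgue measure on $[0,1]$ plus a unit mass at 1, and Lebesgue measure on $[1,4]$. Its total mass is 18. The bound (5.7) depends on $h$ only through $\mathscr P$.

*Step 4: exponential moments.* In this step and the next, replace $\Pi$ by a Poisson process with intensity $nf$. Fix $\mathscr P$, a triple $(k,z,u)$ and signs $\sigma_I=\pm1$. Put
$$
Y=\sum_I\sigma_I\,\partial^kG_i(I_z,ut_I),\qquad\lambda=\frac{c_1N}{\epsilon^{1/2}Q},
$$
where $c_1$ is a small constant. Since $Q\ge N/(n\epsilon)$ and $Q^2\ge\beta^2N/(n\epsilon)$,
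$$
\lambda/n\le c_1\epsilon^{1/2},\qquad\lambda^2\beta^2/n\le c_1^2N .\tag{5.8}
$$
We show that
$$
\mathrm E(\mathbf 1_{\mathscr E}\,e^{\lambda Y})\le e^{CN}.\tag{5.9}
$$

For $i=1,2$ we have $Y=\int g\,d\nu$, where $\sup|g|\le C$ and $\|g\|\le C\beta$. This is immediate for $i=1$. For $i=2$, Leibniz's rule expresses $g(y)$ as a sum of at most three integrals of a derivative of $b$ against a derivative of $K_t(x,y)$. By (5.3) and (5.5), these kernels have bounded absolute integrals in each variable, so Schur's test applies. Now
$$
\log\mathrm E\,e^{\lambda Y}=n\int\Big(e^{\lambda g/n}-1-\frac{\lambda g}n\Big)f\le\frac{C\lambda^2\beta^2}n,
$$
and (5.9) follows from (5.8).

For $i=3,4$, cut each $I$ into $\lceil1/\epsilon\rceil$ equal cells $w$, so that $t_I/2\le|w|\le t_I$. Let $w^*$ be the set of points of $\mathscr R$ within $4t_I$ of $w$. Then $Y=\sum_wY_w$, where $Y_w=\sigma_I\partial^kG_i(w\cap I_z,ut_I)$ depends only on the points of $\Pi$ in $w^*$. By (5.5), each $w^*$ meets a bounded number of the others. The cells can therefore be divided into a bounded number of classes, within each of which the sets $w^*$ are disjoint and the $Y_w$ are independent.

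Put $\ell=An|w^*|$, so that $c(\log n)^2\le\ell\le Cnt_I$. By (5.3),
$$
nY_w=\ell^{-1}\{\mathscr I_2(H)+\mathscr I_1(H_0)\}.
$$
Here $\mathscr I_1$ and $\mathscr I_2$ are the single and the off-diagonal double integral with respect to $\Pi-nf\,dx$. The functions $H$ and $H_0$ are bounded by $C$, and vanish off $w^*\times w^*$ and $w^*$, respectively. In particular, $\mathrm EY_w=0$.

The $j$th moment of such an integral is a sum, over a fixed family of set partitions, of integrals of products of the kernel against the intensity (Last and Penrose 2017, Chapter 12). For even $j$, it can only increase if the kernel is replaced by the constant $C$ and the intensity by $An$. So, if $Z$ is Poisson with mean $\ell$,
$$
\mathrm E\,\mathscr I_2(H)^j\le C^j\,\mathrm E\{(Z-\ell)^2-Z\}^j,\qquad\mathrm E\,\mathscr I_1(H_0)^j\le C^j\,\mathrm E(Z-\ell)^j .
$$
The $L^j$ norm of $Z-\ell$ is at most $C\{(j\ell)^{1/2}+j\}$. Hence the $L^j$ norm of $nY_w$ is at most $Cj$ for even $j\le\ell$.

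Put $Y_w'=nY_w\mathbf 1\{\Pi(w^*)\le2\ell\}$. Then $|Y'_w|\le C\ell$, so the $L^j$ norm of $Y_w'$ is at most $Cj$ for every $j$. By the Cauchy–Schwarz inequality, $|\mathrm EY'_w|\le Ce^{-c\ell}\le\epsilon^{1/2}$. Thus
$$
\log\mathrm E\exp(\theta Y_w')\le\theta\epsilon^{1/2}+C\theta^2\quad\text{for }0\le\theta\le c.
$$
On $\mathscr E$ we have $\lambda Y=(\lambda/n)\sum_wY'_w$, and there are at most $2N/\epsilon$ cells. Hölder's inequality across the classes, independence within them, and (5.8) now give (5.9).

*Step 5: union bound.* We count partitions as in penalized model selection (for example, Birgé and Massart 2007). Summing (5.9) over the $2^N$ choices of signs, and applying Jensen's inequality to $\mu/18$, gives
$$
\mathrm E[\mathbf 1_{\mathscr E}\exp\{\lambda S_i(\mathscr P)/18\}]\le e^{CN}.
$$
By Markov's inequality, for a suitable $C$, the probability that $\mathscr E$ occurs and $S_i(\mathscr P)>C\epsilon^{1/2}Q$ is at most $e^{-10N}$. There are at most $4^N$ dyadic partitions with $N$ members, and $N\ge\log n$. Chernoff's bound, applied to intervals with endpoints in $n^{-1}\mathbb Z$, gives $P(\mathscr E^c)\le n^{-7}$. So, outside an event of probability at most $n^{-6}$, $\mathscr E$ occurs and
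$$
S_i(\mathscr P)\le C\epsilon^{1/2}Q\quad\text{for all }\mathscr P\text{ and all }i.\tag{5.10}
$$

The original sample is the Poisson process conditioned to have $n$ points, an event of probability at least $(e\sqrt n)^{-1}$. For the original sample, therefore, $\mathscr E$ and (5.10) hold with probability at least $1-n^{-4}$. Combining (5.4), (5.6), (5.7) and (5.10) proves (4.1).

*Step 6: conclusion.* The function $K_t(x,\cdot)$ integrates to 1 and vanishes outside an interval of length $2t$. So if $f\ge a$, then $v(x,t)\ge a/(2nt)$, and hence $n^{-1}D\le CM$. The right-hand side of (4.1) is then at most $C\delta M(h)$. Choose $\epsilon_0$ and $n_0$ so that $C\delta\le\frac12$. Then (4.2) follows from $\mathrm{CV}(\hat h)\le\mathrm{CV}(h)$. Finally, ISE and $M$ never exceed $Cn^2$, so the exceptional event contributes only $O(n^{-2})$ to their expectations. ∎

### 5.3. Proofs of Theorems 4.3 and 4.4

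*Proof of Theorem 4.3.* If $x$ is interior to one of the pieces then, uniformly in $t\le h_+$, the mean squared error of $\hat f(x|t)$ equals
$$
t^{2r}\{\kappa f^{(r)}(x)+o(1)\}^2+(nt)^{-1}\{Vf(x)+o(1)\}.
$$
Minimize over $t$ and apply Fatou's lemma. This shows that the right-hand side of (4.4) is a lower bound for $\liminf n^{2r/(2r+1)}\inf M$, the infimum being over all measurable $h$ with values in $[h_-,h_+]$.

For the upper bound, let $g$ be smooth and positive on $\mathscr R$. Let $d(x)$ be the distance from $x$ to the nearest endpoint of a piece, and put
$$
h(x)=\min\{n^{-1/(2r+1)}g(x),\ h_-+\epsilon d(x)\}.
$$
Then $h\in\mathscr H(\epsilon)$ for large $n$.

Where $d>2h_-$, the window $[x-h(x),x+h(x)]$ lies inside one piece. The remaining set contributes $O(h_-)$ to integrated squared bias. The second term attains the minimum only on a set whose measure tends to zero, and that set contributes $O\{(n\epsilon)^{-1}\log n\}$ to integrated variance. Therefore
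$$
n^{2r/(2r+1)}M(h)\to\int\{\kappa^2(f^{(r)})^2g^{2r}+Vf/g\}.
$$
The infimum of this limit over $g$ is the right-hand side of (4.4). Theorem 4.1 completes the proof. ∎

*Proof of Theorem 4.4.* We use adaptive bisection, as in Birman and Solomjak (1967). Let $l$ be the smallest integer power of 2 with $\epsilon l\ge h_-$, so that $l\le2n^{-1}(\log n)^3$. Starting from $\mathscr R$, bisect a dyadic interval $I$ if $|I|>l$ and at least one of the following holds:

- $|I|>h_+$;
- $I$ touches 0 or 1;
- $\omega(I^*)^2>1/n$.

By (4.5), the number $N$ of intervals in the final partition $\mathscr Q$ satisfies
$$
N\le C(\log n)^2+\sum_{j\ge0}\min\{2^j,\,Bn^{q/2}2^{-j(sq+q/2-1)}\}\le Cn^{1/(2s+1)} .
$$
Put $h(x)=\epsilon\min_{J\in\mathscr Q}\{|J|+\operatorname{dist}(x,J)\}$. This function belongs to $\mathscr H(\epsilon)$.

If $J$ attains the minimum at $x$, there is a dyadic $J'\supseteq J$ with $h(x)/2<\epsilon|J'|\le h(x)$, and $x$ lies within $2|J'|$ of $J'$. Fewer than $2N$ dyadic intervals contain a member of $\mathscr Q$. Hence $D(h)\le10N/\epsilon$, and integrated variance is at most $CN/(n\epsilon)$.

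The two end intervals contribute $O(l)$ to $\|b_h\|^2$. On any other $J\in\mathscr Q$ we have $h\le|J|$, so the maximal theorem gives $\int_Jb_h^2\le C\omega(J^*)^2$. Those $J$ with $\omega(J^*)^2\le1/n$ contribute at most $CN/n$.

The remaining intervals have length $l$ and satisfy $\omega(J^*)^2\le Cl$. By (4.5), they contribute at most
$$
Cl^{1-q/2}\,l^{sq+q/2-1}=Cl^{sq}.
$$
The condition $s>q^{-1}-\frac12$ is equivalent to $sq>2s/(2s+1)$. Thus $M(h)\le C\epsilon^{-1}n^{-2s/(2s+1)}$, and Theorem 4.1 applies. ∎

### 5.4. Proof of Theorem 4.5

Here and in the next proof, $\zeta(y)=\sin^2(\pi y)$ on $[0,1]$ and $\zeta=0$ elsewhere.

For $\tau>0$ and $s\in[\frac12,2]$, define
$$
\rho(\tau,s)=s\Gamma\{1-\check K(\tau)\}^2+\tau^{-1}.
$$
The analytic function $(1-\check K)^2$ has leading term $\kappa^2\tau^{2r}$. It is therefore convex, with positive derivative, on some interval $(0,\tau_1]$. By (C$_2$) it is bounded away from zero on $[\tau_1/2,\infty)$. Also $\inf_\tau\rho=O(\Gamma^{1/(2r+1)})$ as $\Gamma\to\infty$.

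So for a large fixed $\Gamma$, the function $\rho(\cdot,s)$ has a unique minimizer $\tau(s)$, which lies in $(0,\tau_1/2)$. This minimizer is smooth in $s$, satisfies $\tau'(s)<0$, and
$$
\rho(\tau,s)-\rho\{\tau(s),s\}\ge c\min[\{\tau-\tau(s)\}^2,1].\tag{5.11}
$$

Let $m=\lfloor n^{1/5}\rfloor$ and $\ell=\lceil C_1\epsilon^{-2/3}\rceil$. Put $\eta=\ell^{-1/2}$, $\xi=2\pi\ell m$ and $\alpha^2=2\Gamma V\xi/n$. For $\theta\in\{0,1\}^m$ and $x\in\mathscr R$ define
$$
g_\theta(x)=1+\eta\sum_{j=0}^{m-1}\theta_j\zeta(mx-j),\qquad f_\theta(x)=1+\alpha g_\theta(x)\cos\xi x .
$$
Since $\ell\ge2$ and $\alpha\to0$, each $f_\theta$ is a density in $\mathscr F$. We have $|g_\theta'|\le C_1^{-3/2}\epsilon\xi$. So for a large fixed $C_1$ and small $\epsilon_2$, the function $h_\theta=\tau(g_\theta^2)/\xi$ belongs to $\mathscr H(\epsilon)$.

Integration by parts against the cosine shows that, uniformly in $x$ and $t$,
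$$
\int K(u)\{g_\theta(x-tu)-g_\theta(x)\}\cos\{\xi(x-tu)\}\,du=O\big(\xi^{-1}\sup|g_\theta'|\big)=O(\epsilon).
$$
Hence
$$
b_h^2=\tfrac12\alpha^2\big[g_\theta^2\{1-\check K(\xi h)\}^2(1+\cos2\xi x)+O(\epsilon)\big].
$$
For $h\in\mathscr H(\epsilon)$, the factor multiplying $\cos2\xi x$ has derivative $O(\epsilon\xi)$. A second integration by parts shows that this oscillating term integrates to $O(\epsilon)$.

Integrated variance equals $\{1+O(\alpha)\}Vn^{-1}D(h)+O(n^{-1})$. So, uniformly in $\theta$ and $h\in\mathscr H(\epsilon)$,
$$
\frac{nM(h)}{V\xi}=\{1+O(\alpha)\}\int\rho(\xi h,g_\theta^2)+O(\epsilon)+o(1).
$$
By (5.11), under $f_\theta$,
$$
\frac{M(h)}{M(h_\theta)}\ge1+c\,\Delta_\theta(h)-C\epsilon-o(1),\qquad\Delta_\theta(h)=\int\min\{\xi^2(h-h_\theta)^2,1\}.\tag{5.12}
$$

We finish with Assouad's argument (Tsybakov 2009, Chapter 2). Suppose $\theta$ and $\theta'$ differ only in coordinate $j$. The Kullback–Leibler divergence between the corresponding laws of the sample is at most $2n\alpha^2\eta^2/m=8\pi\Gamma V$. By the Bretagnolle–Huber inequality, the minimum of the two likelihoods integrates to at least $\frac12e^{-8\pi\Gamma V}$.

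On the middle half of $[j/m,(j+1)/m]$ we have $\xi|h_\theta-h_{\theta'}|\ge c\eta$. So for any $h$, the contributions of this interval to $\Delta_\theta(h)$ and $\Delta_{\theta'}(h)$ sum to at least $c\eta^2/m$. Summing over $j$ and averaging over $\theta$ gives
$$
\max_\theta\mathrm E_\theta\{\Delta_\theta(\tilde h)\}\ge c\eta^2\ge c\epsilon^{2/3}.
$$
For small $\epsilon_2$ this outweighs the term $C\epsilon$ in (5.12). ∎

### 5.5. Proof of Theorem 4.6

Let $\xi=2\pi\lfloor n^{1/5}\rfloor$ and $f_n=1+\alpha\cos\xi x$ on $\mathscr R$, where $\alpha>0$ is a small constant. Then
$$
b(x,t)=\alpha\{\check K(\xi t)-1\}\cos\xi x .
$$
This vanishes at $t_0=\tau_0/\xi$, so $\inf M\le Cn^{-4/5}$.

The bounds for $G_3$ and $G_4$ in Section 5.2 remain valid with $\beta$ replaced by 0, and in that form they do not use (C$_2$). They show that, with probability tending to 1, $|G_3[h]|+|G_4[h]|\le CM(h)$ for all $h$. On the same event,
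$$
\mathrm{ISE}(h)\le2\|b_h\|^2+2\int e\{x,h(x)\}^2dx\le CM(h).
$$
By (5.4), therefore,
$$
\Big|\mathrm{CV}(h)+W+2\int b_h\,d\nu\Big|\le CM(h)\quad\text{for all }h\in\mathscr H(\epsilon).\tag{5.13}
$$

We first find a function for which the criterion is very small. Let $L=\lfloor(\epsilon^2\xi^2n)^{1/3}\rfloor$ and $\gamma=c_2(L/n)^{1/2}$, and put
$$
h(x)=t_0\Big\{1+\gamma\sum_{j=0}^{L-1}\sigma_j\zeta(Lx-j)\Big\},\qquad\sigma_j=\pm1 .
$$
For small $c_2$, each such $h$ belongs to $\mathscr H(\epsilon)$ and satisfies $M(h)\le C(\gamma^2+\xi/n)$. With $g_j(x)=\zeta(Lx-j)\cos\xi x$, Taylor expansion gives
$$
b_h=\alpha\tau_0\check K'(\tau_0)\,\gamma\sum_j\sigma_jg_j+O(\gamma^2)
$$
uniformly on $\mathscr R$. A suitable choice of signs therefore makes
$$
\int b_h\,d\nu\ge c\gamma\sum_j\Big|\int g_j\,d\nu\Big|-C\gamma^2 .
$$

Since $L/\xi\to\infty$, a fixed proportion of the indices $j$ have $|\cos\xi x|\ge\frac12$ on the support of $g_j$. For these, comparing second and fourth moments gives $\mathrm E|\int g_j\,d\nu|\ge c(nL)^{-1/2}$. The sum over $j$ thus has mean at least $c(L/n)^{1/2}$. By the Efron–Stein inequality, its variance is $O(n^{-1})$. Taking $c_2$ small and using (5.13), we find that with probability tending to 1,
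$$
\mathrm{CV}(\hat h)+W\le-cL/n\le-c\,\epsilon^{2/3}n^{-8/15}.\tag{5.14}
$$

Next we show that no function with small $M$ does as well. Every $b_h$ has Lipschitz constant at most $C\xi$. Divide $\mathscr R$ into $L'$ equal cells $w$, with left endpoints $x_w$. On each cell, subtract the mean of $b_h$ and integrate the remainder by parts. This gives
$$
\Big|\int b_h\,d\nu\Big|\le\|b_h\|\Big\{L'\sum_w\nu(w)^2\Big\}^{1/2}+C\xi\sum_w\Big\{\frac{|\nu(w)|}{L'}+\int_w|\nu([x_w,x))|\,dx\Big\}.
$$
The right-hand side is $\|b_h\|\,O_p\{(L'/n)^{1/2}\}+O_p\{\xi(nL')^{-1/2}\}$, where the random factors do not involve $h$.

Take $L'=\lfloor n^{19/40}\rfloor$. By (5.13), $\mathrm{CV}(h)+W=O_p(n^{-43/80})$ uniformly over those $h$ with
$$
M(h)\le n^{1/4}\inf M=O(n^{-11/20}).
$$
Since $43/80>8/15$ and $\epsilon\ge1/\log n$, (5.14) shows that, with probability tending to 1, $\hat h$ is not among these functions. ∎
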